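\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,makecell,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\smallskip\noindent{\bf\em Proof of #1.}}{\hspace*{\fill}$\Box$\par}
\newcommand{\topic}[1]{\vspace{2mm}\noindent{\bf #1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\nst}[1]{\|#1\|_*^2}
\newcommand{\zs}{{\sf ZeroSARAH}\xspace}
\newcommand{\dzs}{{\sf D-ZeroSARAH}\xspace}

\begin{document}

\title{\bf\Large \zs by Completing a Square:\\ A Short Convergence Proof for Nonconvex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence theorem for \zs \citep{zerosarah}, a variance-reduced method that minimizes an average of $n$ smooth nonconvex functions without full gradients. The existing proofs first show that the error of the stored gradients contracts, and then balance this contraction against a second recursion in a Lyapunov function. We show that the contraction estimate is unnecessary. In the right variable, the change in that error is given by an identity, and each iteration is analyzed by adding three inequalities whose right-hand sides sum to minus a square. We recover the original stepsizes and constants, including for time-varying parameters. We use two monotonicity conditions that the original proof imposes but the original statement omits, and we show that the bound fails if either is dropped. The same argument corrects the companion theorem for the distributed method \dzs.
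\end{abstract}

\section{Introduction}

Training a model on a fixed dataset leads to the finite-sum problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
in which the losses $f_i$ are smooth but need not be convex. When the data are spread over $n$ clients with $m$ samples each, the problem becomes
\begin{equation}\label{eq:prob-dist}
\min_{x\in\R^d}\Big\{f(x):=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m f_{i,j}(x)\Big\}.
\end{equation}

Recursive gradient methods such as SARAH \citep{sarah} and PAGE \citep{page} solve \eqref{eq:prob} with occasional full gradients. PAGE has a very short analysis \citep{pagenote}, because only the error of its gradient estimator has to be tracked. Repeated full gradients can be avoided by keeping a table of old component gradients, as in SAGA \citep{saga}, SARGE \citep{sarge} and SLEDGE \citep{sledge}. The \zs method of \citet{zerosarah} mixes the SARAH and SAGA estimators, and attains a complexity of order $\sqrt n/\epsilon^2$ starting from an empty table. Its estimator has since been used in Frank--Wolfe methods \citep{fw} and with adaptive stepsizes \citep{jiang,unified}.

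The table, however, brings a second error into the analysis. \citet{zerosarah} prove a contraction lemma for it, using Young's inequality with a free parameter. They then form a four-term Lyapunov function, tune the parameter, compare three pairs of coefficients, and treat the first iteration separately. The most economical later treatment we know is that of \citet[Assumption~1, Theorem~1 and Lemma~4]{unified}. They express the two contractions through five constants and prove a general theorem about such pairs of recursions. This recovers the \zs rate for a constant stepsize and one choice of the mixing parameter, but the table contraction must still be proved. Our aim is a proof of the full theorem that does without it (see Table~\ref{table:1}).

\begin{table}[t]
\centering
\caption{Analyses of \zs for problem \eqref{eq:prob} with deterministic stepsizes}
\label{table:1}
\vspace{2mm}
\footnotesize
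\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\bf Analysis & \bf Parameters & \bf Table error & \bf Combination step\\ \hline
\citet{zerosarah} & time-varying & \makecell{contraction lemma with\\ a parameter to tune} & \makecell{four-term Lyapunov function,\\ three coefficient comparisons,\\ separate first iteration}\\ \hline
\citet{unified} & \makecell{constant,\\ $\lambda=b/(2n)$} & contraction inequality & \makecell{general theorem on two\\ recursions with five constants}\\ \hline
This paper (Theorem~\ref{thm:1}) & time-varying & identity \eqref{eq:idea} & add three inequalities\\ \hline
\end{tabular}
\end{table}

\section{Our Contributions}

Let $u_i$ be the difference between the \emph{new} gradient of $f_i$ and its \emph{old} table entry, and let $\delta_i$ be the change in that gradient over one step. The error of entry $i$ is $u_i-\delta_i$ before the step. After the step it is $0$ with the sampling probability $p$, and $u_i$ otherwise. In the mean-square norm $\|\cdot\|_*$, the table error therefore changes by exactly
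\begin{equation}\label{eq:idea}
(1-p)\nst{u}-\nst{u-\delta}=2\langle u,\delta\rangle_*-p\nst{u}-\nst{\delta}.
\end{equation}
We keep the cross term and write the rest of the analysis in the same two variables. This leads to the following results.

$\bullet$ We prove Theorem~1 of \citet{zerosarah} with its original stepsize rule and constants (Theorem~\ref{thm:1}). The proof, in Appendix~\ref{app:main}, uses only smoothness and the variance of a sample mean. It has no contraction estimate for the table, no parameter to tune and no coefficient comparisons, and it treats all iterations alike. It also explains the stepsize rule: the constant $M_{k+1}$ is exactly the one that completes the square.

$\bullet$ The original proof assumes that two sequences of weights are nonincreasing, although the statement does not say so. We make the same assumption, and show in Appendix~\ref{app:counter} that neither half of it can be dropped.

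$\bullet$ The distributed Theorem~2 of \citet{zerosarah} fails even for constant parameters, because it underestimates the variance of client sampling. Our argument gives a corrected version (Theorem~\ref{thm:2}).

\topic{Earlier ideas used} The algorithm, the theorem, the two error quantities and their weights are due to \citet{zerosarah}. Our descent inequality is the one in \citet[Lemma~2]{page}. The estimator recursion is that of \zs and, before it, of \citet{storm} and \citet{hybrid}. We derive both in full. The vector $u_i$ is the usual SAGA correction. Expressing the old state through the new one is the device of Elliott's proof of Hardy's inequality \citep{elliott}, and adding quadratic inequalities to obtain a negative semidefinite form is the method of dissipativity analyses \citep{dissip}. Our contribution is the observation that, with \eqref{eq:idea}, the \zs analysis closes in a single square.

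\section{Preliminaries}

\topic{Notation} We write $[n]:=\{1,\dots,n\}$ and use the Euclidean norm and inner product. The starting point $x^0$ is deterministic, and
\[
f^*:=\inf f>-\infty,\qquad \Delta_0:=f(x^0)-f^*,\qquad G_0:=\frac1n\sum_{i=1}^n\ns{\nabla f_i(x^0)}.
\]
For a family of vectors $a=(a_1,\dots,a_n)$, let $\bar a$ be its mean and $a_I$ its mean over a subset $I\subseteq[n]$. For random families, put
\[
\langle a,c\rangle_*:=\E\Big[\frac1n\sum_{i=1}^n\langle a_i,c_i\rangle\Big],\qquad \nst{a}:=\langle a,a\rangle_* .
\]
Every random variable below takes finitely many values, so all expectations exist.

\begin{definition}
A random point $\widehat x$ is an $\epsilon$-approximate solution when $\E\ns{\nabla f(\widehat x)}\le\epsilon^2$.
\end{definition}

\begin{assumption}[$L$-smoothness]\label{asp:smooth}
Each component function, $f_i$ in \eqref{eq:prob} or $f_{i,j}$ in \eqref{eq:prob-dist}, has an $L$-Lipschitz gradient, where $L>0$.
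\end{assumption}

We need two textbook facts. First, $\nabla f$ is then $L$-Lipschitz, and integrating along a segment gives
\begin{equation}\label{eq:smooth}
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\ns{h}.
\end{equation}
Second, if $a$ is fixed and $I$ is a uniformly random $b$-element subset of $[n]$, then $\E a_I=\bar a$ and
\begin{equation}\label{eq:sample}
\E\ns{a_I-\bar a}=\frac{n-b}{b(n-1)}\cdot\frac1n\sum_{i=1}^n\ns{a_i-\bar a}\le\frac1b\cdot\frac1n\sum_{i=1}^n\ns{a_i},
\end{equation}
with the convention $0/0=0$. To check the equality, take $\bar a=0$ and expand $\ns{\sum_{i\in I}a_i}$. An index lies in $I$ with probability $\frac bn$, a pair does so with probability $\frac{b(b-1)}{n(n-1)}$, and $\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\ns{a_i}$.

\section{\zs and Its Convergence Results}

\subsection{The algorithm}

Algorithm~\ref{alg} recalls the method. As in the original analysis, the parameters are deterministic, minibatches are drawn without replacement, and the output is a randomly chosen iterate.

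\begin{algorithm}[h]
\caption{\zs \citep{zerosarah}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0$, horizon $K\ge1$, stepsizes $\eta_k>0$, batch sizes $b_k\in[n]$, mixing parameters $\lambda_k\in(0,1]$
\STATE $x^{-1}=x^0$, \ $v^{-1}=0$, \ $y_i^{-1}=0$ for all $i\in[n]$
\FOR{$k=0,1,2,\dots$}
\STATE Draw a uniformly random $b_k$-element set $I_k\subseteq[n]$, independently of the past
\STATE $v^k=\frac1{b_k}\sum\limits_{i\in I_k}\big(\nabla f_i(x^k)-\nabla f_i(x^{k-1})\big)+(1-\lambda_k)v^{k-1}+\lambda_k\Big(\frac1{b_k}\sum\limits_{i\in I_k}\big(\nabla f_i(x^{k-1})-y_i^{k-1}\big)+\bar y^{k-1}\Big)$
\STATE $x^{k+1}=x^k-\eta_kv^k$
\STATE $y_i^k=\nabla f_i(x^k)$ if $i\in I_k$, and $y_i^k=y_i^{k-1}$ otherwise
\ENDFOR
\ENSURE $\widehat x^K=x^k$ with probability $\eta_k/\sum_{t=0}^{K-1}\eta_t$ for $0\le k<K$, the index being drawn independently
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}

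\begin{theorem}[\citealp{zerosarah}, Theorem 1]\label{thm:1}
Under Assumption~\ref{asp:smooth}, run Algorithm~\ref{alg} with $\lambda_0=1$ and
\begin{equation}\label{eq:step}
\eta_k\le\frac1{L(1+\sqrt{M_{k+1}})},\qquad M_{k+1}:=\frac2{\lambda_{k+1}b_{k+1}}+\frac{8\lambda_{k+1}n^2}{b_{k+1}^3}\qquad(k\ge0),
\end{equation}
where
\begin{equation}\label{eq:mono}
\frac{\eta_k}{\lambda_{k+1}}\quad\text{and}\quad\frac{\eta_k\lambda_{k+1}}{b_{k+1}^2}\quad\text{are nonincreasing in }k\ge0.
\end{equation}
Then, for all $\gamma_0\ge\frac{\eta_0}{2\lambda_1}$, $\alpha_0\ge\frac{2n\lambda_1\eta_0}{b_1^2}$ and $K\ge1$,
\begin{equation}\label{eq:main}
\E\ns{\nabla f(\widehat x^K)}\le\frac{2\Delta_0}{\sum_{k=0}^{K-1}\eta_k}+\frac{(n-b_0)(4\gamma_0+2\alpha_0b_0)G_0}{nb_0\sum_{k=0}^{K-1}\eta_k}.
\end{equation}
\end{theorem}

\topic{Remark} Condition \eqref{eq:mono} is the one assumed in the original proof. That proof sets $\gamma_k=\frac{\eta_{k-1}}{2\lambda_k}$ and $\alpha_k=\frac{2n\lambda_k\eta_{k-1}}{b_k^2}$, and requires $\gamma_k\le\gamma_{k-1}$ and $\alpha_k\le\alpha_{k-1}$. The case $k=1$ gives the stated bounds on $\gamma_0$ and $\alpha_0$, and the cases $k\ge2$ are \eqref{eq:mono}. The condition holds, for example, whenever $\eta_k$ is nonincreasing and $b_k,\lambda_k$ are constant for $k\ge1$.

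\medskip
The two headline complexity bounds of \citet{zerosarah} follow. In both we count $\#\mathrm{grad}:=\sum_{k<K}b_k$, as they do, and take
\begin{equation}\label{eq:param}
\eta_k\equiv\eta:=\frac1{(1+\sqrt8)L},\qquad\lambda_0=1,\qquad b_k=b:=\lceil\sqrt n\rceil,\quad\lambda_k=\frac b{2n}\quad(k\ge1).
\end{equation}

\begin{corollary}\label{cor:1}
Under Assumption~\ref{asp:smooth}, the parameters \eqref{eq:param} with $b_0=n$ yield an $\epsilon$-approximate solution with
$\#\mathrm{grad}\le n+\lceil\sqrt n\rceil\,\frac{2(1+\sqrt8)L\Delta_0}{\epsilon^2}$.
\end{corollary}

\begin{corollary}\label{cor:2}
Under Assumption~\ref{asp:smooth}, the parameters \eqref{eq:param} with $b_0=\lceil\sqrt n\rceil$ yield an $\epsilon$-approximate solution with
$\#\mathrm{grad}\le\lceil\sqrt n\rceil\big(1+\frac{2(1+\sqrt8)L\Delta_0+6G_0}{\epsilon^2}\big)$.
\end{corollary}

\section{\dzs and Its Convergence Results}

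\subsection{The algorithm}

\dzs is Algorithm~\ref{alg} applied to the $nm$ functions $f_{i,j}$ of \eqref{eq:prob-dist}, with a minibatch of $s_kb_k$ pairs $(i,j)$ drawn in two stages. First, $s_k$ clients are drawn uniformly. Then each of them independently draws $b_k$ of its samples uniformly. Both stages are without replacement, and a given pair is included with probability $p_k:=\frac{s_kb_k}{nm}$. Following \citet{zerosarah}, put
\[
G_0':=\frac1{nm}\sum_{i,j}\ns{\nabla f_{i,j}(x^0)},\quad
W_k:=\frac2{\lambda_ks_kb_k}+\frac{8\lambda_kn^2m^2}{s_k^3b_k^3},\quad
\theta_0:=\frac{nm}{(nm-1)\lambda_1}+\frac{4nm\lambda_1s_0b_0}{s_1^2b_1^2}.
\]

\subsection{Convergence results}

\begin{theorem}\label{thm:2}
Let Assumption~\ref{asp:smooth} hold, with $nm\ge2$, $\lambda_0=1$ and $\eta_k/\lambda_{k+1}$ nonincreasing.

\noindent{\rm(a)} Suppose that the minibatch is drawn uniformly among all sets of $s_kb_k$ pairs. If $\frac{\eta_k\lambda_{k+1}}{s_{k+1}^2b_{k+1}^2}$ is nonincreasing and $\eta_k\le\frac1{L(1+\sqrt{W_{k+1}})}$, then
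\begin{equation}\label{eq:dist}
\E\ns{\nabla f(\widehat x^K)}\le\frac1{\sum_{k=0}^{K-1}\eta_k}\Big[2\Delta_0+\frac{(nm-s_0b_0)\eta_0\theta_0G_0'}{nms_0b_0}\Big].
\end{equation}

\noindent{\rm(b)} Suppose that the minibatch is drawn in two stages, as in \dzs. If $\frac{\eta_k\lambda_{k+1}}{s_{k+1}p_{k+1}}$ is nonincreasing and $\eta_k\le\frac1{L(1+\sqrt{b_{k+1}W_{k+1}})}$, then
\[
\E\ns{\nabla f(\widehat x^K)}\le\frac1{\sum_{k=0}^{K-1}\eta_k}\Big[2\Delta_0+(1-p_0)\eta_0\Big(\frac2{\lambda_1s_0}+\frac{4\lambda_1}{s_1p_1}\Big)G_0'\Big].
\]
\end{theorem}

\topic{Remark} Theorem~2 of \citet{zerosarah} asserts \eqref{eq:dist} for two-stage sampling, and its proof uses the variance factor $1/(s_kb_k)$. But extra samples within a client do not reduce the variance between clients, and Appendix~\ref{app:counter} gives a counterexample. For this reason we do not claim the distributed complexity bounds of that paper.

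\section{Conclusion}

The convergence theorem for \zs follows from one inequality for each of the objective, the estimator and the table. When all three are written in terms of the gradient increment and the SAGA correction, their right-hand sides add up to minus a square. The resulting one-step bound holds for every schedule that satisfies the stepsize rule. Monotonicity is needed only to sum it.

\appendix

\section{Proofs for \zs}

\subsection{Proof of Theorem~\ref{thm:1}}
\label{app:main}

Let $p_k:=b_k/n$, and define the nonnegative numbers
\[
F_k:=\E f(x^k)-f^*,\qquad V_k:=\E\ns{v^k-\nabla f(x^k)},\qquad R_k:=\E\Big[\frac1n\sum_{i=1}^n\ns{\nabla f_i(x^k)-y_i^k}\Big].
\]

\begin{lemma}\label{lem}
Under Assumption~\ref{asp:smooth} and the stepsize rule \eqref{eq:step}, for every $k\ge0$,
\[
\E\ns{\nabla f(x^k)}\le\frac2{\eta_k}(F_k-F_{k+1})+\frac1{\lambda_{k+1}}(V_k-V_{k+1})+\frac{4\lambda_{k+1}}{b_{k+1}p_{k+1}}(R_k-R_{k+1}).
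\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem}}
Write $\eta=\eta_k$ and drop the index $k+1$ from $\lambda,b,p,I,M$, so that $M=\frac2{\lambda b}+\frac{8\lambda}{bp^2}$. The families
\[
\delta_i:=\nabla f_i(x^{k+1})-\nabla f_i(x^k),\qquad u_i:=\nabla f_i(x^{k+1})-y_i^k
\]
are determined by $I_0,\dots,I_k$, and hence are independent of $I$.

\emph{Objective.} Smoothness gives $\nst{\delta}\le L^2\eta^2\,\E\ns{v^k}$, and \eqref{eq:step} gives $ML^2\eta^2\le(1-L\eta)^2\le1-L\eta$. So \eqref{eq:smooth} with $h=-\eta v^k$ yields
\begin{equation}\label{eq:A}
\E\ns{\nabla f(x^k)}+\frac2\eta(F_{k+1}-F_k)\le V_k-(1-L\eta)\,\E\ns{v^k}\le V_k-M\nst{\delta}.
\end{equation}

\emph{Estimator.} With $w:=(1-\lambda)\delta+\lambda u$, the update reads $v^{k+1}=(1-\lambda)v^k+\lambda\bar y^k+w_I$, while $\nabla f(x^{k+1})=(1-\lambda)\nabla f(x^k)+\lambda\bar y^k+\bar w$. Subtracting,
\begin{equation}\label{eq:err}
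v^{k+1}-\nabla f(x^{k+1})=(1-\lambda)\big(v^k-\nabla f(x^k)\big)+(w_I-\bar w).
\end{equation}
The last term has mean zero given the past, so \eqref{eq:sample} gives $V_{k+1}\le(1-\lambda)^2V_k+\nst{w}/b$. Since $(1-\lambda)^2\le1-\lambda$ and $\nst{w}\le2\nst{\delta}+2\lambda^2\nst{u}$,
\begin{equation}\label{eq:B}
\frac1\lambda(V_{k+1}-V_k)\le-V_k+\frac2{\lambda b}\nst{\delta}+\frac{2\lambda}b\nst{u}.
\end{equation}

\emph{Table.} We have $R_k=\nst{u-\delta}$. Also $R_{k+1}=(1-p)\nst{u}$, because $\nabla f_i(x^{k+1})-y_i^{k+1}$ equals $0$ for $i\in I$ and $u_i$ otherwise. Expanding as in \eqref{eq:idea} and dropping $-\nst{\delta}$,
\begin{equation}\label{eq:C}
\frac{4\lambda}{bp}(R_{k+1}-R_k)\le\frac{8\lambda}{bp}\langle u,\delta\rangle_*-\frac{4\lambda}b\nst{u}.
\end{equation}

Now add \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C}. The right-hand sides sum to
\[
-\frac{2\lambda}b\nst{u}+\frac{8\lambda}{bp}\langle u,\delta\rangle_*-\frac{8\lambda}{bp^2}\nst{\delta}
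=-\frac{2\lambda}b\Big\|u-\frac2p\,\delta\Big\|_*^2\le0.
\]
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:1}}
Multiply Lemma~\ref{lem} by $\eta_k$. Each term on the right then has the form $c_k(Z_k-Z_{k+1})$, where $Z_k\ge0$ and, by \eqref{eq:mono}, $c_k$ is positive and nonincreasing. Such a term is at most $c_kZ_k-c_{k+1}Z_{k+1}$, so summing gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^{K-1}\eta_k\,\E\ns{\nabla f(x^k)}\le2\Delta_0+\frac{\eta_0}{\lambda_1}V_0+\frac{4\eta_0\lambda_1}{b_1p_1}R_0.
\end{equation}
The coefficients of $V_0$ and $R_0$ are at most $2\gamma_0$ and $2\alpha_0$. Since $\lambda_0=1$ and the table starts at zero, $v^0$ is the mean of $\nabla f_i(x^0)$ over $I_0$, and $y_i^0=0$ for $i\notin I_0$. Hence, using \eqref{eq:sample},
\begin{equation}\label{eq:init}
V_0\le\frac{n-b_0}{b_0(n-1)}G_0\le\frac{2(n-b_0)}{nb_0}G_0,\qquad R_0=\frac{n-b_0}nG_0.
\end{equation}
Dividing \eqref{eq:sum} by $\sum_{k<K}\eta_k$ gives \eqref{eq:main}.
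\end{proofof}

\subsection{Proofs of Corollaries \ref{cor:1} and \ref{cor:2}}

With the parameters \eqref{eq:param} we have $M_{k+1}=8n/b^2\le8$, so \eqref{eq:step} and \eqref{eq:mono} hold. Taking $\gamma_0=\eta n/b$ and $\alpha_0=\eta/b$ in \eqref{eq:main} gives
\[
\E\ns{\nabla f(\widehat x^K)}\le\frac CK,\qquad C:=2(1+\sqrt8)L\Delta_0+\frac{6(n-b_0)}{b\,b_0}G_0.
\]
So $K=1+\lfloor C/\epsilon^2\rfloor$ iterations suffice, and $\#\mathrm{grad}\le b_0+bC/\epsilon^2$. The second term of $C$ is zero for $b_0=n$ and at most $6G_0$ for $b_0=b$. \hfill$\Box$

\section{Proofs for \dzs}

\begin{proofof}{Theorem~\ref{thm:2}}
(a) This is Algorithm~\ref{alg} with $nm$ functions and batch sizes $s_kb_k$. Inserting the first bound on $V_0$ and the value of $R_0$ from \eqref{eq:init} into \eqref{eq:sum} gives \eqref{eq:dist}.

(b) For a fixed family $(a_{i,j})$ with client means $\bar a_i$, put
\[
\sigma_1^2:=\frac1n\sum_i\ns{\bar a_i-\bar a},\qquad\sigma_2^2:=\frac1{nm}\sum_{i,j}\ns{a_{i,j}-\bar a_i},\qquad\text{so that}\quad\sigma_1^2+\sigma_2^2\le\frac1{nm}\sum_{i,j}\ns{a_{i,j}}.
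\]
The two-stage mean $a_I$ is unbiased. Conditioning on the chosen clients and applying \eqref{eq:sample} at each stage gives the classical formula (compare \citealp{tyurin})
\[
\E\ns{a_I-\bar a}=\frac{n-s}{s(n-1)}\sigma_1^2+\frac{m-b}{sb(m-1)}\sigma_2^2\le\frac{\min\{1,2(1-p)\}}s\cdot\frac1{nm}\sum_{i,j}\ns{a_{i,j}}.
\]
Here we used $\frac{n-s}{n-1}\le2(1-\frac sn)$, $\frac{m-b}{m-1}\le2(1-\frac bm)$ and $p\le\min\{\frac sn,\frac bm\}$.

The proof of Lemma~\ref{lem} uses the sampling only through unbiasedness, the inclusion probability $p$ and the variance factor $1/b$. It therefore applies with $b$ replaced by $s$ and $M$ replaced by $\frac2{\lambda s}+\frac{8\lambda}{sp^2}=bW$. Thus \eqref{eq:sum} holds with $s_1$ in place of $b_1$. It remains to insert $V_0\le2(1-p_0)G_0'/s_0$ and $R_0=(1-p_0)G_0'$.
\end{proofof}

\section{Further Remarks on the Hypotheses}
\label{app:counter}

The following examples are not used in the proofs above. In all of them $d=1$, $n$ is even, $x^0=0$ and
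\[
f_i(x)=\tfrac12|x|^2+(-1)^ix.
\]
Thus $\nabla f(x)=x$, $L=1$, $\Delta_0=0$ and $G_0=1$. Superscripts on $x$, $v$ and $y$ remain iteration counters.

\subsection{The first condition in \eqref{eq:mono} cannot be dropped}

Take $n=2$, $b_0=1$, $b_k=2$ for $k\ge1$, $\lambda_k=(k+1)^{-2}$ and $\eta_k=1/(k+4)$. Then $M_{k+1}=(k+2)^2+4(k+2)^{-2}\le(k+3)^2$, so \eqref{eq:step} holds. The second sequence in \eqref{eq:mono} is decreasing.

We have $v^0=\sigma\in\{-1,1\}$. All later batches are full, so \eqref{eq:err} gives
\[
v^k-x^k=\sigma\prod_{j=1}^k(1-\lambda_j)=\sigma\,\frac{k+2}{2k+2}.
\]
Hence $z_k:=-\sigma x^k$ satisfies $z_1=\frac14$ and $z_{k+1}\ge(1-\eta_k)z_k+\frac{\eta_k}2$. It follows that $|\nabla f(x^k)|\ge\frac14$ for every $k\ge1$. Since $\sum_k\eta_k=\infty$, the bound \eqref{eq:main} fails for large $K$, whatever the values of $\gamma_0$ and $\alpha_0$.

\subsection{The second condition in \eqref{eq:mono} cannot be dropped}

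Take $n=10^6$, $b_0=n-1$ and $b_k=10^4$ for $k\ge1$. Let $\lambda_1=t\in(0,1)$, let $\lambda_k=1$ for $k\ne1$, and let $\eta_k=\lambda_{k+1}/4$. Then $M_{k+1}\le9/\lambda_{k+1}$, so \eqref{eq:step} holds. The first sequence in \eqref{eq:mono} is constant.

Suppose that \eqref{eq:main} held for every $t\in(0,1)$, with $K=4$, $\gamma_0=\frac18$ and $\alpha_0=t^2/200$. The iterates are polynomials in $t$, so letting $t\to0$ would give $\E|x^3|^2\le\frac2{n(n-1)}$ for the process with $t=0$.

In that process $x^1=0$. With probability $0.99$, the one index $j$ missed by $I_0$ is also missed by $I_1$. On this event $\nabla f_i(x^2)-y_i^1=x^2+(-1)^j\mathbf 1_{\{i=j\}}$. By \eqref{eq:err} and \eqref{eq:sample}, the conditional variance of $v^2$ is then $\frac{n-b_2}{b_2n^2}=\frac{99}{n^2}$. Therefore
\[
\E|x^3|^2\ge\frac{0.99}{16}\cdot\frac{99}{n^2}>\frac6{n^2}>\frac2{n(n-1)},
\]
a contradiction.

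\subsection{The bound \eqref{eq:dist} fails for two-stage sampling}

Take $n=2$, $m=34$ and $f_{i,j}=f_i$, with the constant parameters $s_k=1$, $b_k=34$, $\lambda_k=1$ and $\eta_k=\frac12$. Then $W_k=1$, so the parameter conditions of Theorem~\ref{thm:2}(a) hold. Also $G_0'=1$ and $\theta_0\le10$, so for $K=2$ the right-hand side of \eqref{eq:dist} is at most $\frac5{68}$. Under two-stage sampling, however, $v^0=\pm1$ and $|x^1|=\frac12$. The left-hand side therefore equals $\frac18>\frac5{68}$.

\end{document}
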